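# Joint Shrinkage for Uplift Regression with Non-Orthogonal Designs and Unknown Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uplift regression estimates the effect of an action from a treatment sample and a control sample. The basic estimator, double regression, subtracts one least squares fit from the other. Rudaś and Jaroszewicz proposed to shrink the two fits jointly. They proved that this dominates double regression for orthogonal designs, normal errors with known unit variances, and $p\ge6$ predictors. We study general fixed designs with normal errors. For $p\ge2$ we determine exactly when their estimator dominates. In particular, it fails to do so whenever the two Gram matrices are not proportional, or the two variances are estimated separately.

We then construct new shrinkage factors which give strict dominance with unknown, unequal variances for all designs of effective dimension at least 4. In the orthogonal case this means $p\ge4$. At every parameter value the new estimator achieves an explicit fraction of the error reduction given by the best fixed factors not exceeding one. The fraction tends to one as the effective dimension and the residual degrees of freedom $m$ grow. For proportional designs and in-sample prediction error, it falls short of one by a term of order $1/p+1/\sqrt m$, and we prove that this order is optimal.

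## 1 Introduction

A decision to treat a patient or to contact a customer should depend on how much the action changes the outcome. Uplift models predict this change by comparing a treatment group with a control group. The change is often small, while its estimate carries the noise of both groups.

Suppose, for example, that an offer raises each customer's expected spending by five percent. Subtracting two fitted regressions gives an estimate whose variance is the sum of their variances. Five percent of the control regression is also unbiased, and its variance is over 400 times smaller. A well chosen combination of the two fits can thus be far better than their difference. The difficulty is to choose it from the data without increasing the error for other parameter values.

We use the notation of [16], where the superscripts $T$, $C$ and $U$ refer to treatment, control and uplift, and $'$ is transposition. Throughout the paper

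$$y^T=X^T\beta^T+\varepsilon^T,\qquad y^C=X^C\beta^C+\varepsilon^C,\qquad \beta^U=\beta^T-\beta^C .$$

The design matrices are fixed, have $p$ linearly independent columns, and have $n^T,n^C>p$ rows. The error vectors are independent, with laws $N(0,(\sigma^T)^2I)$ and $N(0,(\sigma^C)^2I)$, where $\sigma^T,\sigma^C>0$. We call the designs *proportional* if ${X^T}'X^T$ is a multiple of ${X^C}'X^C$.

Let $\hat\beta^T,\hat\beta^C$ be the ordinary least squares (OLS) estimators. The double regression estimator and its shrunk versions are

$$\hat\beta^U_d=\hat\beta^T-\hat\beta^C,\qquad \hat\beta^U_{\alpha^T,\alpha^C}=\alpha^T\hat\beta^T-\alpha^C\hat\beta^C .$$

Fix a positive definite matrix $W$, and for an estimator $\tilde\beta$ put

$$MSE(\tilde\beta)=\mathrm E\,(\tilde\beta-\beta^U)'W(\tilde\beta-\beta^U),\qquad \operatorname{Gain}(\tilde\beta)=MSE(\hat\beta^U_d)-MSE(\tilde\beta).$$

The in-sample prediction error used in [16] corresponds to $W=X'X={X^T}'X^T+{X^C}'X^C$. An estimator *dominates* double regression if its gain is nonnegative at every parameter value, and does so *strictly* if the gain is always positive. Our benchmark is the *oracle gain*

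$$G^*=\max_{\alpha^T\le1,\ \alpha^C\le1}\operatorname{Gain}(\hat\beta^U_{\alpha^T,\alpha^C}).\tag{1}$$

The factors in (1) are nonrandom, may depend on the true parameters, and may be negative.

Rudaś and Jaroszewicz [16, Theorem 1] estimate the best factors by substitution. They prove dominance when ${X^T}'X^T={X^C}'X^C=I$, $\sigma^T=\sigma^C=1$ and $p\ge6$, with the true variances used in the estimator. They leave other settings open.

We show that their estimator cannot dominate in general (Theorem 1). Our main result (Theorem 2) is an estimator of the same form which needs neither orthogonality nor known variances. If an effective dimension of the designs is at least 4, its gain is always at least a fixed positive fraction of $G^*$. For proportional designs and $W=X'X$, Theorem 3 shows that this fraction is nearly the best possible.

### 1.1 Literature overview

Linear uplift estimators are compared in [15], and penalized versions are studied in [17]. Shrinkage has also been used to combine experimental and observational estimates of treatment effects [14].

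The closest theory concerns a matrix of normal means. Matsuda and Strawderman [13] show that the Efron–Morris estimator [8] improves the estimate of every linear combination of the columns. Their results on matrix superharmonic functions also yield another proof of the theorem in [16]. Matsuda [12] proves an oracle inequality for the Efron–Morris estimator, and Yuasa and Kubokawa [20] study ridge-type versions. Applied to our problem, these results require proportional designs and known variances.

For a single vector, conditions on the ratio of the trace of the covariance matrix to its largest eigenvalue go back to Bock [6]. Berger [3] avoids them by changing the direction of shrinkage; see also Tan [19]. Several unknown variances are treated by Berger and Bock [4], and by Abu-Shanab, Kent and Strawderman [1], who shrink each column of a matrix separately. Blanchard, Fermanian and Marienwald [5] combine sample means and approach an oracle as the effective dimension grows.

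Dominance alone is easy to obtain from this literature: for $p\ge3$ one can apply a Berger-type estimator in one group and OLS in the other. However, the gain of that estimator tends to zero when $\beta^T=\beta^C$ grows, although $G^*$ then equals the entire MSE of double regression. Our aim is to guarantee dominance and the benefit of joint shrinkage together.

Section 2 recalls the classical tools. Section 3 analyzes the estimator of [16] and introduces the new one. Section 4 evaluates the guarantee against all possible estimators, and Section 5 concludes. The proofs are in the appendices.

## 2 Shrinkage estimators for normal means

### 2.1 Identities behind the James–Stein estimator

The usual analysis of the James–Stein estimator [11] rests on two integrations by parts.

Let $Z\sim N(\theta,\Sigma)$ with $\Sigma$ positive definite. Suppose that $g:\mathbb R^p\to\mathbb R^p$ is absolutely continuous on almost every line in each direction, that $\mathrm E\|g\|^2<\infty$, and that the Jacobian $\partial g/\partial Z$ is integrable. Stein's identity [18] states that

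$$\mathrm E\,(Z-\theta)'g(Z)=\mathrm E\operatorname{Tr}(\Sigma\,\partial g/\partial Z).\tag{2}$$

Next let $s\sim\sigma^2\chi^2_m$. If $h$ is continuously differentiable on $(0,\infty)$ and $|h(s)|+|s\,dh/ds|\le C(1+s)$, then [9]

$$\mathrm E\,s\,h(s)=\sigma^2\,\mathrm E\Big(m\,h(s)+2s\frac{dh}{ds}\Big).\tag{3}$$

### 2.2 The Efron–Morris estimator

Let $Z$ be a $p\times2$ matrix of independent normal entries with unit variances, where $p\ge4$. The Efron–Morris estimator of its mean is $Z(I-(p-3)(Z'Z)^{-1})$. The proof of [12, Theorem 3.1] shows that, for any linear combination of the columns, it achieves at least the fraction $(1-3/p)^2$ of the gain of the best fixed combination. We use this result only for comparison.

## 3 Shrinkage estimators for uplift regression

We first put the problem in a symmetric form, with index 1 for treatment and 2 for control. Let

$$Z_1=W^{1/2}\hat\beta^T,\qquad K_1=W^{1/2}({X^T}'X^T)^{-1}W^{1/2},$$
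$$Z_2=-W^{1/2}\hat\beta^C,\qquad K_2=W^{1/2}({X^C}'X^C)^{-1}W^{1/2}.$$

Then $Z_j=\theta_j+\xi_j$ with $\xi_j\sim N(0,\sigma_j^2K_j)$. The residual sums of squares are $s_j\sim\sigma_j^2\chi^2_{m_j}$, where $m_1=n^T-p$ and $m_2=n^C-p$. The variables $Z_1,Z_2,s_1,s_2$ are independent. Write

$$Z=[Z_1|Z_2],\qquad \xi=\xi_1+\xi_2,\qquad t_j=\sigma_j^2\operatorname{Tr}K_j,$$

and let $\lambda_{j1}\ge\dots\ge\lambda_{jp}>0$ be the eigenvalues of $K_j$.

Every estimator is described by a correction $g$ through $W^{1/2}\tilde\beta=Z_1+Z_2-g$. If its MSE is finite, then

$$\operatorname{Gain}(\tilde\beta)=2\,\mathrm E\,\xi'g-\mathrm E\|g\|^2.\tag{4}$$

Fixed factors correspond to $g=Za$ with $a=(1-\alpha^T,1-\alpha^C)'$. Therefore

$$G^*=\max_{a_1,a_2\ge0}\big(2t'a-\mathrm E\|Za\|^2\big)>0.\tag{5}$$

### 3.1 The MSE-minimizing uplift estimator

Let $\hat t_j=(s_j/m_j)\operatorname{Tr}K_j$ and $\hat D=\operatorname{diag}(\hat t_1,\hat t_2)$. The factors of the estimator $\hat\beta^U_{SMSE}$ in [16, Definition 1] solve $(Z'Z+\hat D)\alpha=Z'(Z_1+Z_2)$. Its correction is therefore

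$$g=Z(Z'Z+\hat D)^{-1}\hat t.\tag{6}$$

The *known-variance version* uses $t$ in place of $\hat t$.

**Theorem 1.** *Let $p\ge2$, and fix the designs, $W$, $\sigma^T$ and $\sigma^C$.*

*(a) The known-variance version of $\hat\beta^U_{SMSE}$ has nonnegative gain for all $\beta^T,\beta^C$ if and only if the designs are proportional and*

$$\operatorname{Tr}K_1\ge4\lambda_{11}+2\lambda_{12}.$$

*In that case the gain is always positive.*

*(b) With the separate variance estimates $s_j/m_j$, the gain of $\hat\beta^U_{SMSE}$ is negative for some $\beta^T,\beta^C$.*

The proof is in Appendix A. For proportional designs and $W=X'X$, both $K_j$ are multiples of the identity, and the inequality in (a) becomes $p\ge6$. The threshold in [16] is thus exact. Any departure from proportionality destroys dominance, and so does estimating the variances separately.

The counterexamples in these last two cases have large coefficient vectors pointing in nearly opposite directions. They do not contradict the good empirical results in [16], but they show that a general theorem requires different factors.

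### 3.2 The barrier uplift estimator

Let $\tau_j$ be an estimate of $t_j$. Equation (5) suggests maximizing $2\tau'a-\|Za\|^2$ over $a\ge0$. The result is $g=x/\|x\|^2$, where $x$ is the point nearest to the origin on the segment joining $Z_1/\tau_1$ and $Z_2/\tau_2$.

When the segment is short, a small change in the data can move this point from one end to the other. We stabilize it with a logarithmic barrier, a standard device in optimization [10]. The barrier makes each derivative needed in (2) and (3) bounded by a multiple of the corresponding $a_j$.

Define

$$d=\min_j\frac{\operatorname{Tr}K_j}{\lambda_{j1}},\qquad \zeta=\max_j\frac{\lambda_{j1}-\lambda_{jp}}{\operatorname{Tr}K_j},\qquad m=\min_jm_j .$$

We call $d$ the *effective dimension*. Always $d\le p$ and $\zeta\le1/d$. Put

$$\eta=\min\Big\{\frac14,\ m^{-1/2}+\zeta^{2/3}\Big\},\qquad \kappa_j=\operatorname{Tr}K_j-3\lambda_{j1}-\frac{\lambda_{j1}-\lambda_{jp}}{\sqrt{8\eta}}.\tag{7}$$

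These quantities depend only on the designs and on $W$.

**Definition 1.** *Suppose that $d\ge4$. Let*

$$\tau_j=\frac{\kappa_js_j}{m_j+2+1/\eta},\qquad x(w)=w\frac{Z_1}{\tau_1}+(1-w)\frac{Z_2}{\tau_2},$$

*and let $w\in(0,1)$ minimize*

$$\log\|x(w)\|-\eta\log\big(w(1-w)\big).\tag{8}$$

*The* barrier uplift estimator *is $\hat\beta^U_B=\hat\alpha^T\hat\beta^T-\hat\alpha^C\hat\beta^C$, where*

$$\hat\alpha^T=1-\frac{w}{\tau_1\|x(w)\|^2},\qquad \hat\alpha^C=1-\frac{1-w}{\tau_2\|x(w)\|^2}.$$

The minimizer is almost surely unique, and it is found by solving a cubic equation.

**Theorem 2.** *Assume that $d\ge4$, and put*

$$\gamma=(1-\eta)\min_j\Big(\frac{\kappa_j}{\operatorname{Tr}K_j}\cdot\frac{m_j}{m_j+2+1/\eta}\Big).$$

*Then $\gamma>0$, and for all $\beta^T,\beta^C,\sigma^T,\sigma^C$*

$$MSE(\hat\beta^U_B)\ \le\ MSE(\hat\beta^U_d)-\gamma^2G^*\ <\ MSE(\hat\beta^U_d).\tag{9}$$

*Moreover,*

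$$\gamma^2\ge(1-3/d)^2-6\big(m^{-1/2}+\zeta^{2/3}\big).\tag{10}$$

The proof is in Appendix B. The variances are unknown and may differ, and one residual degree of freedom in each group is enough for dominance. Since $\zeta\le1/d$, the fraction $\gamma^2$ tends to one whenever $d$ and $m$ tend to infinity, at any relative speed.

Take $W=X'X$. Proportional designs have $d=p$, so the theorem applies for $p\ge4$. If both Gram matrices lie between $\frac13X'X$ and $\frac23X'X$, then $d\ge(p+1)/2$, and $p\ge7$ is enough.

Designs with $d<4$ can be covered by shrinking the noisiest directions less, as in [3,19]. Let $p\ge4$, and let $c_j$ be the largest $c\le\lambda_{j1}$ for which $\sum_i\min(\lambda_{ji},c)\ge4c$. The value $c=\lambda_{jp}$ qualifies, so $c_j>0$. Let $Q_j$ have the eigenvectors of $K_j$ and the eigenvalues $\min(1,c_j/\lambda_{ji})$. When $d\ge4$, we have $Q_j=I$.

**Corollary 1.** *Let $p\ge4$, with arbitrary full rank designs and positive definite $W$. Compute $g=x(w)/\|x(w)\|^2$ and $\gamma$ with $Q_jZ_j$ and $Q_jK_j$ in place of $Z_j$ and $K_j$. Then $\hat\beta^U_d-W^{-1/2}g$ strictly dominates double regression. Its gain is at least $\gamma^2$ times that of any correction $a_1Q_1Z_1+a_2Q_2Z_2$ with fixed $a_1,a_2\ge0$.*

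## 4 Evaluation of the guarantee

We now ask how large a fraction of the oracle gain any method can guarantee. Let $\rho^*$ be the supremum of those $\rho\ge0$ for which some estimator, of any form, has $\operatorname{Gain}\ge\rho\,G^*$ for all $\beta^T,\beta^C,\sigma^T,\sigma^C$.

**Theorem 3.** *Assume that the designs are proportional, $W=X'X$ and $p\ge2$.*

*(a) If $p\le3$, then $\rho^*=0$. If $p\ge4$, then $\rho^*>0$ and*

$$\Big(1-\frac3p\Big)^2-\frac6{\sqrt m}\ \le\ \gamma^2\ \le\ \rho^*\ \le\ \min\Big\{\Big(1-\frac3p\Big)^2,\ 1-\frac1{20\sqrt m}\Big\}.$$

*(b) If the maximum in (1) is taken over all real $\alpha^T,\alpha^C$, then the corresponding value of $\rho^*$ is zero, whatever the sample sizes.*

The proof is in Appendix C. In this setting, which includes that of [16], Theorem 2 is sharp in three ways.

- The condition $p\ge4$ is necessary for a guarantee of the form (9).
- Both $1-\gamma^2$ and $1-\rho^*$ are of order $1/p+1/\sqrt m$, and they have the same limit as $m\to\infty$.
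- The restriction to factors not exceeding one cannot be removed. This is caused by the unknown variances, since the result in Section 2.2 needs no such restriction.

Table 1 gives some values of the guarantee.

**Table 1.** The fraction $\gamma^2$ of Theorem 2 for proportional designs and $W=X'X$, rounded down.

| $p$ | $m=400$ | $m=10\,000$ | upper bound $(1-3/p)^2$ |
|---|---|---|---|
| 4 | 0.050 | 0.060 | 0.0625 |
| 10 | 0.397 | 0.470 | 0.49 |
| 30 | 0.656 | 0.777 | 0.81 |
| 100 | 0.762 | 0.903 | 0.9409 |

## 5 Conclusions and future work

For normal errors and $p\ge2$, we have found exactly when the uplift MSE-minimizing estimator dominates double regression. The barrier estimator has the same form and dominates with unknown variances in all designs of effective dimension at least 4. It also retains a guaranteed share of the oracle gain.

The optimality of this share is proved only for proportional designs and in-sample prediction error. We do not know whether the term $\zeta^{2/3}$ in (10) is needed for other designs. Several treatments, non-normal errors and an empirical comparison are left for future work.

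## A Proof of Theorem 1

Let $A_j=K_j/\operatorname{Tr}K_j$, so that $\operatorname{Var}Z_j=t_jA_j$. The designs are proportional exactly when $A_1=A_2$. Write $[M]_j$ for the $j$th column of a matrix $M$. Put

$$V=(Z'Z+\hat D)^{-1},\qquad a=V\hat t,\qquad H=ZVZ'.$$

The correction $g=Za$ satisfies $\|g\|^2\le\hat t'V\hat t\le\hat t_1+\hat t_2$. Differentiation gives

$$\frac{\partial g}{\partial Z_j}=a_j(I-H)-[ZV]_j\,g'.\tag{11}$$

For fixed $\hat t$ this Jacobian is bounded.

**Sufficiency.** Let $\hat t=t$ and $A_1=A_2=A$. Let $\mu_1\ge\mu_2$ be the two largest eigenvalues of $A$, and assume that $4\mu_1+2\mu_2\le1$. By (2) and (11),

$$\mathrm E\,\xi'g=\mathrm E\big[\,t'a\,(1-\operatorname{Tr}(AH))-g'Ag\,\big].$$

The matrix $H$ has rank at most two and $0\preceq H\preceq I$, so $\operatorname{Tr}(AH)\le\mu_1+\mu_2<1$. Also $t'a=\|g\|^2+a'\hat Da>\|g\|^2$ and $g'Ag\le\mu_1\|g\|^2$. Hence (4) gives

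$$\operatorname{Gain}>(1-4\mu_1-2\mu_2)\,\mathrm E\|g\|^2\ge0.$$

**The gain for large coefficients.** We send the means to infinity, as is done for columnwise shrinkage in [1]. Fix a $p\times2$ matrix $\Theta$ of rank two, and let $Z=R\Theta+\Xi$, where $\Xi=[\xi_1|\xi_2]$. Then $g(Z)=R^{-1}g_R(Z/R)$, with

$$g_R(M)=M(M'M+R^{-2}\hat D)^{-1}\hat t .$$

Since $\xi$ has mean zero and is independent of $\hat t$,

$$R^2\operatorname{Gain}=2\,\mathrm E\,\xi'R\big(g_R(\Theta+\Xi/R)-g_R(\Theta)\big)-\mathrm E\|g_R(\Theta+\Xi/R)\|^2 .$$

Choose a closed ball around $\Theta$ which contains only matrices of rank two. On this ball, $g_R$ and its derivative are bounded by $C\|\hat t\|$, with $C$ independent of $R$ and $\hat t$. For each $\hat t$, they converge uniformly there to $g_\infty(M)=M(M'M)^{-1}\hat t$ and its derivative.

The event that $\Theta+\Xi/R$ lies outside the ball has probability $O(e^{-cR^2})$ for some $c>0$. Its contribution vanishes, because $\|g_R\|^2\le R^2(\hat t_1+\hat t_2)$ everywhere. By dominated convergence,

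$$\Lambda:=\lim_{R\to\infty}R^2\operatorname{Gain}=2\sum_jt_j\,\mathrm E\operatorname{Tr}\Big(A_j\frac{\partial g_\infty}{\partial [M]_j}(\Theta)\Big)-\mathrm E\|g_\infty(\Theta)\|^2.$$

Put $u_j=t_j[\Theta(\Theta'\Theta)^{-1}]_j$ and $u=u_1+u_2$, and let $P$ be the orthogonal projection on the column space of $\Theta$. The ratios $\hat t_j/t_j$ are independent and have mean one. Their variances are $\nu_j=2/m_j$, or $\nu_j=0$ in the known-variance version.

We have $g_\infty(\Theta)=\sum_j(\hat t_j/t_j)u_j$. The Jacobian is given by (11) with $\hat D$ replaced by zero, and it is linear in $\hat t$. After multiplication by $t_j$, its expectation is $(u_j'u)(I-P)-u_ju'$. Consequently

$$\Lambda=\|u\|^2-\sum_j\nu_j\|u_j\|^2-2\sum_ju'\big(A_j+\operatorname{Tr}(A_jP)I\big)u_j .$$

Take orthonormal vectors $e,f$, a number $h\ne0$, and $\Theta=[\,t_1(f+e/h)\mid t_2e/h\,]$. Then $u_1=f$, $u_2=he-f$ and $P=ee'+ff'$. This gives

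$$\Lambda=-\nu_1-\nu_2(1+h^2)-2h\,e'(A_1-A_2)f+h^2\big(1-4e'A_2e-2f'A_2f\big).\tag{12}$$

**Necessity and part (b).** With estimated variances, (12) is negative for small $h$. This proves (b).

With known variances, dominance requires (12) to be nonnegative for small $h$ of both signs. Hence $e'(A_1-A_2)f=0$ for every orthonormal pair, and $A_1-A_2$ is a multiple of the identity. Its trace is zero, so $A_1=A_2$. Taking $e$ and $f$ to be the two leading eigenvectors now gives $4\mu_1+2\mu_2\le1$. ∎

## B Proofs of Theorem 2 and Corollary 1

The main step is to show that $\mathrm E\,\xi'g\ge\mathrm E\|g\|^2$, which is called the cross-product inequality in [1].

### B.1 The constants

By (7), $\kappa_j/\operatorname{Tr}K_j\ge1-3/d-\zeta/\sqrt{8\eta}$. If $\eta=1/4$, then $\zeta/\sqrt{8\eta}\le1/(4\sqrt2)$. If $\eta<1/4$, then $\zeta\le\eta^{3/2}$, so $\zeta/\sqrt{8\eta}\le\eta/\sqrt8$. Both bounds are below $1/4$. Thus $\kappa_j>0$ and $\gamma>0$.

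For $\eta=1/4$ the right side of (10) is negative. For $\eta<1/4$ we have $1/m\le\eta^2$, so $(2+1/\eta)/m\le3\eta/2$. It follows that

$$\gamma\ge(1-\eta)\big(1-3/d-\eta/\sqrt8\big)(1-3\eta/2)\ge1-3/d-3\eta .$$

Since $0<\gamma\le1-3/d$, we get $(1-3/d)^2-\gamma^2\le6\eta$. This is (10).

### B.2 The minimizer

Almost surely $Z$ has rank two and $\tau_1,\tau_2>0$. We work on this event. Write

$$Y_j=Z_j/\tau_j,\qquad N=Y_1-Y_2,\qquad w_1=w,\qquad w_2=1-w,\qquad q=\|x\|^2,$$

$$\ell=\frac1{w_1}-\frac1{w_2},\qquad L=\frac1{w_1^2}+\frac1{w_2^2}=\ell^2+\frac2{w_1w_2}.$$

The derivative of (8) is $F/q$, where $F=x'N-\eta q\ell$. At any zero of $F$,

$$J:=\frac{\partial F}{\partial w}=\|N\|^2+\eta q(L-2\eta\ell^2)\ \ge\ \|N\|^2+\eta(1-2\eta)qL>0.\tag{13}$$

Thus every critical point of (8) is a strict local minimum. The objective tends to infinity at both ends of $(0,1)$, so there is exactly one critical point. By the implicit function theorem it is a smooth function of $(Y_1,Y_2)$.

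From now on $w$ denotes this minimizer. The correction of $\hat\beta^U_B$ satisfies

$$g=\frac xq=Za,\qquad a_j=\frac{w_j}{\tau_jq},\qquad \|g\|^2=\tau_1a_1+\tau_2a_2.\tag{14}$$

Let $B=I-2xx'/q$, which is a reflection, and let $\tilde N=BN=N-2\eta\ell x$. Then

$$\|\tilde N\|=\|N\|,\qquad x'N=\eta\ell q,\qquad x'\tilde N=-\eta\ell q,\qquad N'\tilde N=J-\eta qL.\tag{15}$$

Since $Y_1=x+w_2N$, we have $Y_1'g=1+\eta w_2\ell=1-\eta+\eta w_2/w_1$. By symmetry,

$$Z_j'g\ge(1-\eta)\tau_j,\qquad j=1,2.\tag{16}$$

### B.3 Two derivative bounds

**Lemma 1.** *For $j=1,2$,*

$$\operatorname{Tr}\Big(K_j\frac{\partial g}{\partial Z_j}\Big)\ge\kappa_ja_j,\qquad 0<\tau_j\frac{\partial a_j}{\partial\tau_j}\le\Big(1+\frac1{2\eta}\Big)a_j .$$

*The operator norm of $\partial g/\partial Z_j$ is at most $(2+1/\sqrt{2\eta})\,a_j$.*

*Proof.* By symmetry we may take $j=1$. At fixed $w$, the gradient of $F$ in $Y_1$ is

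$$b=w_1\tilde N+x .$$

Hence $\nabla_{Y_1}w=-b/J$ and $\partial x/\partial Y_1=w_1I-Nb'/J$. The Jacobian of $x\mapsto x/\|x\|^2$ is $B/q$, so

$$\frac{\partial g}{\partial Z_1}=a_1\Big(B-\frac{\tilde Nb'}{w_1J}\Big).\tag{17}$$

We need two estimates of the last term. By (13) and (15),

$$w_1J-b'\tilde N=\eta qw_1\Big(L+\frac{\ell}{w_1}-2\eta\ell^2\Big)\ge0,\tag{18}$$

because $L+\ell/w_1-\ell^2=w_1^{-2}+(w_1w_2)^{-1}>0$ and $2\eta\le1$. Next, (13) and $\eta\le1/4$ give

$$J\ge\|N\|^2+\frac{\eta q}{2w_1^2}\ge\frac{\sqrt{2\eta q}\,\|N\|}{w_1}.$$

Therefore

$$\|b\|\,\|\tilde N\|\le w_1\|N\|^2+\sqrt q\,\|N\|\le w_1J\Big(1+\frac1{\sqrt{2\eta}}\Big).\tag{19}$$

Together with (17), this proves the bound on the operator norm.

Write $K_1=\frac12(\lambda_{11}+\lambda_{1p})I+K_0$, where $\|K_0\|=\frac12(\lambda_{11}-\lambda_{1p})$. Apply (18) to the first summand and (19) to the second. We obtain

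$$\frac{b'K_1\tilde N}{w_1J}\le\lambda_{11}+\frac{\lambda_{11}-\lambda_{1p}}{\sqrt{8\eta}}.$$

Also $\operatorname{Tr}(K_1B)\ge\operatorname{Tr}K_1-2\lambda_{11}$. The trace bound now follows from (17).

For the remaining bound let $\mathcal D=\tau_1\,\partial/\partial\tau_1$, with $Z$ and $\tau_2$ held fixed. Since $\mathcal DY_1=-Y_1$, we have $\mathcal Dw_1=b'Y_1/J$. Using (15) and $w_2-w_1=w_1w_2\ell$, we find

$$\begin{aligned}b'Y_1&=(w_1\tilde N+x)'(x+w_2N)\\&=w_1w_2J+q+\eta q\big((w_2-w_1)\ell-w_1w_2L\big)\\&=w_1w_2J+(1-2\eta)q .\end{aligned}$$

Put $r=(1-2\eta)q/J$. Then $\mathcal Dw_1=w_1w_2+r$, and

$$\mathcal D\log q=\frac2q\,x'\big(-w_1Y_1+N\,\mathcal Dw_1\big)=-2w_1+2\eta\ell r .$$

It follows that

$$\mathcal D\log a_1=\frac{\mathcal Dw_1}{w_1}-1-\mathcal D\log q=w_1+r\Big(\frac{1-2\eta}{w_1}+\frac{2\eta}{w_2}\Big)>0.$$

Let $w_0=\min(w_1,w_2)\le1/2$. The expression in parentheses is at most $1/w_0$, and (13) gives $r\le1/(\eta L)\le w_0^2/\eta$. Thus $\mathcal D\log a_1\le1+1/(2\eta)$. ∎

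### B.4 Taking expectations

We first check integrability. Let $S=Z'Z$. By the Cauchy–Schwarz inequality and (14),

$$(a_1+a_2)^2\le2\operatorname{Tr}(S^{-1})\,\|Za\|^2=2\operatorname{Tr}(S^{-1})\,\tau'a.$$

Hence

$$a_1+a_2\le2\max(\tau_1,\tau_2)\operatorname{Tr}(S^{-1}).\tag{20}$$

The entry $(S^{-1})_{11}$ is the inverse squared length of the projection of $Z_1$ on the orthogonal complement of $Z_2$. Given $Z_2$, this projection is normal in a space of dimension $p-1\ge3$, and its density is bounded uniformly in $Z_2$. Thus $(S^{-1})_{11}$ is integrable, and so is $(S^{-1})_{22}$.

Since $\tau$ is independent of $Z$ and has all moments, $a_j$, $s_ja_j$ and $\|g\|^2$ are integrable. By Lemma 1, so are $\partial g/\partial Z_j$ and $s_j\,\partial a_j/\partial s_j$.

With the other variables fixed, $g$ is smooth in $Z_j$ outside one line. Almost every line in a given direction misses that line, so (2) applies conditionally. By (20) and Lemma 1, (3) applies conditionally to $a_j$ as a function of $s_j$. The two bounds of the lemma now give

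$$\mathrm E\,\tau_ja_j=\frac{\kappa_j\sigma_j^2}{m_j+2+1/\eta}\,\mathrm E\Big(m_ja_j+2\tau_j\frac{\partial a_j}{\partial\tau_j}\Big)\le\kappa_j\sigma_j^2\,\mathrm E\,a_j\le\mathrm E\,\xi_j'g .$$

Summing over $j$ and using (14), we get $\mathrm E\|g\|^2\le\mathrm E\,\xi'g$. By (4),

$$\operatorname{Gain}(\hat\beta^U_B)\ge\mathrm E\|g\|^2.\tag{21}$$

Let $a^*\ge0$ attain the maximum in (5). Expanding $\|g-\gamma Za^*\|^2\ge0$ and using (16), we obtain

$$\|g\|^2\ge2\gamma(1-\eta)\,\tau'a^*-\gamma^2\|Za^*\|^2 .$$

The definition of $\gamma$ gives $(1-\eta)\,\mathrm E\,\tau_j\ge\gamma t_j$. Therefore

$$\mathrm E\|g\|^2\ge\gamma^2\big(2t'a^*-\mathrm E\|Za^*\|^2\big)=\gamma^2G^* .$$

With (21), this proves (9) and completes the proof of Theorem 2. ∎

### B.5 Proof of Corollary 1

Put $\tilde Z_j=Q_jZ_j$ and $\tilde K_j=Q_jK_j$. The matrix $\tilde K_j$ is symmetric with eigenvalues $\min(\lambda_{ji},c_j)$, so the new effective dimension is at least 4. Sections B.1–B.3 are deterministic and apply to $\tilde Z_j,\tilde K_j$ unchanged.

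The vectors $\tilde Z_j$ are independent and nondegenerate normal, so the integrability argument also applies. By (2) and the chain rule,

$$\mathrm E\,\xi_j'g=\sigma_j^2\,\mathrm E\operatorname{Tr}\big(\tilde K_j\,\partial g/\partial\tilde Z_j\big).$$

A fixed correction $\tilde Za$ has gain $2\sum_ja_j\sigma_j^2\operatorname{Tr}\tilde K_j-\mathrm E\|\tilde Za\|^2$, whose maximum over $a\ge0$ is positive. With these two formulas, the rest of Section B.4 applies word for word. ∎

## C Proof of Theorem 3

Here both $K_j$ are multiples of the identity, so $d=p$ and $\zeta=0$. The lower bounds in (a) follow from Theorem 2.

Write $\operatorname{Var}Z_j=v_jI$, where $v_1,v_2>0$ are arbitrary. Suppose that an estimator guarantees a fraction $\rho>0$. Average (4) over a prior under which the variances take finitely many values, and let $\mathcal Y$ denote all the data. The correction is square integrable because the MSE is bounded. Completing the square gives

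$$\rho\,\mathrm E\,G^*\le\mathrm E\,\|\mathrm E(\xi\mid\mathcal Y)\|^2.\tag{22}$$

We apply this inequality to two kinds of priors.

### C.1 The effect of the dimension

This part uses the relation between Bayes risk and Fisher information, which goes back to Brown [7]. Fix $v_1=v_2=1/2$. Then

$$Z_+=Z_1+Z_2\sim N(\delta,I),\qquad Z_-=Z_1-Z_2\sim N(\mu,I)$$

are independent. Give $\delta$ the prior density $\phi^2$, with $\phi$ smooth and compactly supported. Fix $\mu=(0,\dots,0,M)'$, where $M\ge|\delta_p|$ on the support of $\phi$.

The posterior depends only on $Z_+$. Integration by parts gives

$$\mathrm E(\xi\mid\mathcal Y)=-2\,\mathrm E\big(\nabla\phi(\delta)/\phi(\delta)\mid Z_+\big).$$

By Jensen's inequality, the right side of (22) is at most $4\int\|\nabla\phi\|^2$.

Let $\delta_\perp$ consist of the first $p-1$ coordinates of $\delta$. For $c\ge0$, the correction $c(Z_+-(\delta_p/M)Z_-)$ has nonnegative coefficients on $Z_1$ and $Z_2$. Its gain is at least $2cp-c^2(2p+\|\delta_\perp\|^2)$. Maximizing over $c$ and using (22), we obtain

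$$\rho\,p^2\int\frac{\phi^2}{2p+\|\delta_\perp\|^2}\le4\int\|\nabla\phi\|^2 .$$

Both sides are quadratic in $\phi$, so its normalization can be dropped. Take $\phi(\delta)=\psi(\delta_\perp/R)\,\chi(\delta_p/R^2)$, with nonzero, smooth, compactly supported $\psi$ and $\chi$. Changing variables and letting $R\to\infty$ gives, by monotone convergence,

$$\rho\,p^2\int_{\mathbb R^{p-1}}\frac{\psi(z)^2}{\|z\|^2}\,dz\le4\int_{\mathbb R^{p-1}}\|\nabla\psi(z)\|^2\,dz .$$

For $p\le3$ the left side is infinite when $\psi(0)\ne0$. This is a contradiction, so $\rho^*=0$.

For $p\ge4$ we use the sharp constant in Hardy's inequality [2, Chapter 1]. In $\mathbb R^k$ with $k\ge3$, the infimum of $4\int\|\nabla\psi\|^2\big/\int\psi^2\|z\|^{-2}$ over nonzero, smooth, compactly supported $\psi$ equals $(k-2)^2$. With $k=p-1$ we get $\rho\le(1-3/p)^2$.

### C.2 The effect of unknown variances

By symmetry assume that $m_1=m$. For $0<h\le1$, $M>0$ and $0<\pi<1$, put

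$$v^{(0)}=(1,1)',\qquad v^{(1)}=(1+h,1)',\qquad \Phi(v)=(v_1+v_2)^2+M(v_1-v_2)^2 .$$

Define the symmetric matrix $\Gamma$ by $v'\Gamma^{-1}v=c\,\Phi(v)$, with $c>0$ so small that $\Gamma\succ2I$. Let the variance vector $v$ equal $v^{(1)}$ with probability $\pi$, and $v^{(0)}$ otherwise. Given $v$, draw the rows of $[\theta_1|\theta_2]$ independently from $N(0,\Gamma-\operatorname{diag}v)$.

For either value of $v$, the rows of $Z$ are independent $N(0,\Gamma)$. Thus $Z$ is independent of $v$ and the residuals jointly. If $f_0,f_1$ are the two densities of $s_1$, then the posterior probability of $v^{(1)}$ is

$$\hat\pi=\frac{\pi f_1(s_1)}{\pi f_1(s_1)+(1-\pi)f_0(s_1)}.$$

Normal conditioning gives $\mathrm E(\xi\mid\mathcal Y,v)=Z\Gamma^{-1}v$. The right side of (22) therefore equals $pc\,\mathrm E\,\Phi(\bar v)$, where $\bar v=(1-\hat\pi)v^{(0)}+\hat\pi v^{(1)}$.

The coefficients $a=\Gamma^{-1}v$ have average gain $\mathrm E(2p\,v'a-p\,a'\Gamma a)=pc\,\mathrm E\,\Phi(v)$. Whenever the oracle is allowed to use both values of $a$, it follows that

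$$\rho\le\frac{\mathrm E\,\Phi(\bar v)}{\mathrm E\,\Phi(v)}=1-\frac{(1+M)h^2\;\mathrm E\,\hat\pi(1-\hat\pi)}{\mathrm E\,\Phi(v)}.\tag{23}$$

To finish (a), take $\pi=1/2$, $h=m^{-1/2}$ and $M=2/h$. The two values of $a$ are $c(2,2)'$ and $c(4+h,h)'$, so both are allowed. Also $\mathrm E\,\Phi(v)\le(4+11)/2$ and $(1+M)h^2\ge2h$. By the Cauchy–Schwarz inequality and the form of the gamma density,

$$\mathrm E\,\hat\pi(1-\hat\pi)=\frac12\int\frac{f_0f_1}{f_0+f_1}\ge\frac14\Big(\int\sqrt{f_0f_1}\Big)^2=\frac14\Big(1-\frac{h^2}{(2+h)^2}\Big)^{m/2}.$$

The last expression is at least $\frac14(1-\frac1{4m})^m\ge\frac3{16}$. Substituting in (23) gives $\rho\le1-h/20$, as required.

In (b) all coefficients are allowed, and (22) and (23) hold for the unrestricted oracle. Take $h=1$ and let $M\to\infty$ in (23). This gives

$$\rho\le\frac{\mathrm E\,\hat\pi^2}{\pi}=\mathrm E\big(\hat\pi\mid v=v^{(1)}\big).$$

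Since $f_0$ is positive on $(0,\infty)$, we have $\hat\pi\to0$ pointwise as $\pi\to0$. By dominated convergence the right side tends to zero, which contradicts $\rho>0$. ∎
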